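\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{Finite-Sample and Optimally Resistant Inference in Instrumental Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outlier robust versions of the conditional likelihood ratio (CLR) test are justified by a bounded influence function and by a limit distribution derived for uncontaminated data. We construct a CLR test whose guarantees hold for the contaminated data. Any $m$ of the $n$ observations, instruments included, may be replaced after the sample has been seen. Under a symmetry condition that requires no moments, the test controls its level for every $n$, every number $k$ of instruments and every instrument strength. For fixed $k$ and $m=o(\sqrt n)$ it can be tuned to take, with probability tending to one, the decision that the classical CLR test takes on the clean sample. No valid test can do this for larger $m$. For Gaussian errors and $k$ up to a constant fraction of $n$, the test is minimax rate optimal. With concentration parameter $\lambda$, the detection boundary is $|\beta-\beta_0|\asymp(1+m/\sqrt n)\sqrt{\lambda+k}/\lambda$, without logarithmic factors.
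\end{abstract}

\noindent{\it Keywords:} Finite-sample inference; Many instruments; Minimax rate; Outlier; Randomization test; Weak instrument.

\section{Introduction}\label{sec-intro}
Instrumental variable (IV) regression is a standard way to learn a causal effect when the explanatory variable is endogenous. Its conclusions are fragile when the instruments explain little of that variable. The tests of \citet{AR49} (AR), \citet{Kl02} (K) and \citet{Mo03} (CLR) keep their level however weak the instruments are, and the CLR test has particularly good power in the homoskedastic Gaussian model \citep{AMS06}.

Outliers are a second source of fragility, and many published IV results depend on a few observations \citep{Yo22}. Robust IV estimators have been developed by \citet{CF13}, \citet{So20} and \citet{Ji26}, and a robust AR test by \citet{KZa}. The work closest to ours is \citet{KZb}. They build AR, K and CLR statistics from M-estimators of the reduced form and show that these statistics inherit a bounded influence function. Their main distributional result, their Proposition~4, says that the robust CLR statistic has the same conditional null limit as the classical one.

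That result leaves three questions open. First, it is a limit theorem for uncontaminated data and a fixed number of instruments, so it does not bound the size of the test in a sample that contains outliers. Second, their test loses some power on clean Gaussian data, and one may ask when such a loss is necessary. Third, a bounded influence function does not say how many outliers the test withstands, or how many the best test could withstand.

In this article, we answer these questions with one construction. Let $m$ bound the number of replaced observations in a sample of size $n$ with $k$ instruments.
\begin{enumerate}
\item The test has level $\alpha$ under the worst replacement of $m$ observations, for all $n$, $k$ and $m$ and for any first stage (Proposition~\ref{prop-level}).
\item For fixed $k$ and $m=o(\sqrt n)$, its statistic on the contaminated sample is asymptotically equal to the classical CLR statistic on the clean sample. Thus both the classical null distribution and the classical power are retained. The condition $m=o(\sqrt n)$ is necessary (Proposition~\ref{prop-limit}).
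\item We find, up to constants, the largest number of outliers under which a given alternative can be detected by any valid test, and show that the test attains it (Propositions~\ref{prop-power} and~\ref{prop-lower}). Here $k$ and $m$ may both be proportional to $n$.
\end{enumerate}
The test uses no robust estimate of the $2k$ reduced form coefficients. It is built from the explained sum of squares of a regression whose fitted values are bounded at the scale $\sqrt{k/n}$. Each observation has a small effect on this quantity by construction. The main work is to show that it still responds to a weak signal at the optimal rate.

Robust tests with finite-sample guarantees go back to \citet{Hu65}, and measuring the resistance of a test by a number of observations to \citet{Yl77}. \citet{SK25} make permutation tests valid under replacement contamination by shifting their critical values, a device that we use as well. For testing whether a high-dimensional Gaussian mean is zero, \citet{Na22} and \citet{Ca23} determine the cost of such contamination up to logarithmic factors; see \citet{LN26} for constrained means. In the IV model the null hypothesis contains an unknown first stage, and the answer depends on how well its direction can be learned from the contaminated data.

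Without contamination, exact tests of AR type are available from ranks and signs \citep{AM08,CHJ09}, and \citet{BL23} use reflection invariance with many instruments. Rank and permutation versions of the CLR test, with asymptotic guarantees, are due to \citet{AS07} and \citet{Tu21}.

The article is organized as follows. Section~\ref{sec-model} gives the model and the assumptions. Section~\ref{sec-inference} defines the test and states its properties. Section~\ref{sec-conclusion} concludes and lists the limitations of the results. All proofs are in the Appendix.

\section{Instrumental Variables Model}\label{sec-model}
The clean sample $\cD$ consists of $n$ rows $(y_i,x_i,z_i^\top)$ that satisfy
\begin{align}
y_i&=\beta x_i+u_i,\label{eq-structural}\\
x_i&=z_i^\top\pi+v_i,\label{eq-first}
\end{align}
with $\beta\in\mathbb R$ and $\pi\in\mathbb R^k$. This model, without control variables, is the one for which \citet{KZb} state their results. We test $H_0\colon\beta=\beta_0$ against $H_1\colon\beta\ne\beta_0$. The data are stacked in $Y,X\in\mathbb R^n$ and $Z\in\mathbb R^{n\times k}$. We write $U=Y-\beta_0X$, $h=\sqrt{k/n}$, and $\cZ$ for the column space of $Z$. For $f,g\in\mathbb R^n$, let
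\[
\ip fg=\frac1n\sum_{i=1}^nf_ig_i,\qquad \|f\|_q=\Big(\frac1n\sum_{i=1}^n|f_i|^q\Big)^{1/q},\qquad\|f\|=\|f\|_2 .
\]
Functions and products of such vectors are taken entrywise, and $|\cdot|$ is the Euclidean norm.

The level of the test rests on the following condition only.

\begin{assumption}\label{as-sym}
Given $Z$, the rows are independent. There is an unknown constant $\varrho_0$ such that, with $\eta_i=x_i-\varrho_0u_i$, the pairs $(u_i,\eta_i)$ and $(-u_i,\eta_i)$ have the same distribution given $Z$, and $u_i\eta_i\neq0$ almost surely.
\end{assumption}

Assumption~\ref{as-sym} holds for centered elliptical errors with a density, such as bivariate normal, $t$ and Cauchy errors. It continues to hold when each pair $(u_i,v_i)$ is multiplied by a positive scale that depends on $i$ and $Z$. It does not use the linearity of \eqref{eq-first}.

For statements about power we use a regularity condition, in which $M\ge2$ is a constant.

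\begin{assumption}\label{as-reg}
The matrix $Z$ is nonrandom of rank $k$, and $\|Z\pi\|_4\le M\|Z\pi\|$. The errors $(u_i,v_i)$ are i.i.d., distributed as $(-u_i,-v_i)$, with nonsingular covariance matrix $\Sigma$ and $\E|\Sigma^{-1/2}(u_i,v_i)^\top|^6\le M^6$.
\end{assumption}

Under Assumption~\ref{as-reg}, we describe an alternative by two numbers $0\le a\le R<1$, defined by
\begin{equation}\label{eq-aR}
a^2=\frac{\|\E U\|^2}{\E\|U\|^2},\qquad
R^2=\frac{\|Z\pi\|^2}{\|Z\pi\|^2+\sigma_v^2-\sigma_{u,v}^2/\sigma_u^2},
\end{equation}
where $\sigma_u^2,\sigma_v^2,\sigma_{u,v}$ are the entries of $\Sigma$. Here $a^2$ is the share of $y-\beta_0x$ that the instruments explain, so that $a=0$ under $H_0$. The number $R^2$ is the largest such share over all linear combinations of $y$ and $x$, and it measures instrument strength.

\section{Robust Inference}\label{sec-inference}
We first define what it means for a test to be valid under contamination. We then construct the test, and study in turn its level, its limit for fixed $k$, and its power for general $k$.

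\subsection{Replacement Contamination}
For $0\le m\le n$, let $\cB_m(\cD)$ be the set of samples that differ from $\cD$ in at most $m$ rows, as in \citet{DH83}. The researcher observes some $\cD'\in\cB_m(\cD)$. We call a test $\varphi$ \emph{$m$-resistant at level $\alpha$} in a model if, for every null distribution in that model,
\begin{equation}\label{eq-resistant}
\E\sup_{\cD'\in\cB_m(\cD)}\varphi(\cD')\le\alpha .
\end{equation}
The positions and values of the outliers may thus depend on the whole clean sample. In particular, under the gross-error model $(1-\varepsilon)F+\varepsilon G$ of \citet{Hu64}, such a test has size at most $\alpha+\Pp\{\mathrm{Bin}(n,\varepsilon)>m\}$ for every $G$.

\subsection{A Bounded Explained Sum of Squares}
Fix a tuning constant $c>1$, and let $\psi(x)=c\tanh(x/c)$ and $\kappa=ch$. For $r\in\mathbb R^n$, define
\begin{align}
Q(r)&=\sum_{i=1}^n\psi(r_i)^2-\inf_{q\in\mathbb R^k}\sum_{i=1}^n\big\{\psi(r_i)-\kappa\tanh(z_i^\top q)\big\}^2,\label{eq-Q}\\
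V(r)&=\sup_{q\in\mathbb R^k}\ip{\tanh(Zq)}{\psi(r)}.\notag
\end{align}
Expanding the square shows that $Q(r)$ is a supremum over $q$ of a sum whose $i$th term depends only on $(r_i,z_i)$ and lies in $[-2c\kappa-\kappa^2,2c\kappa]$. A similar remark applies to $V$. Hence, if $m$ rows of $(r,Z)$ are replaced arbitrarily, then
\begin{equation}\label{eq-sens}
Q\text{ changes by at most }\Delta=m\kappa(4c+\kappa),\quad\text{and }V\text{ by at most }2cm/n .
\end{equation}
This includes leverage points of any size.

\begin{example}[Least Squares]\label{ex-ls}
If $c\to\infty$ with the data held fixed, then $Q(r)\to r^\top P_Zr$, where $P_Z$ is the projection on $\cZ$. By polarization, $\{Q(\theta t+s)-Q(\theta t-s)\}/(4\theta)\to s^\top P_Zt$ for all $s,t\in\mathbb R^n$ and $\theta>0$.
\end{example}

\subsection{The Resistant Conditional Likelihood Ratio Test}
Fix $\alpha\in(0,1)$ and $\gamma\in(0,\alpha/3)$. For a nuisance value $\nu=(\sigma,\varsigma,\varrho,\theta)\in(0,\infty)^2\times\mathbb R\times(0,1]$, put $s=U/\sigma$ and $t=(X-\varrho U)/\varsigma$, and define
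\[
AR=Q(s),\qquad W=\frac{Q(\theta t)}{\theta^2},\qquad CP=\frac{Q(\theta t+s)-Q(\theta t-s)}{4\theta}.
\]
By Example~\ref{ex-ls}, $AR$, $W$ and $CP^2/W$ are versions of the AR, Wald and K statistics. The factor $\theta$ shrinks $t$ when the instruments are strong, so that the bound on the fitted values does not bind. The CLR statistic is
\[
LR=\ell(AR-W,|CP|),\qquad \ell(x,y)=\tfrac12\big(x+\sqrt{x^2+4y^2}\big).
\]
The function $\ell$ is nondecreasing in $x$ and in $y\ge0$. With $\Delta_1=\Delta(1+\theta^{-2})$ and $\Delta_2=\Delta/(2\theta)$, it follows from \eqref{eq-sens} that replacing $m$ rows, at fixed $\nu$, keeps $LR$ between
\[
\underline{LR}=\ell\{AR-W-\Delta_1,(|CP|-\Delta_2)_+\}\quad\text{and}\quad\overline{LR}=\ell(AR-W+\Delta_1,|CP|+\Delta_2).
\]

Let $\epsilon$ be uniform on $\{-1,1\}^n$ and independent of the data. A star on a statistic means that $s$ is replaced by $s^*=\epsilon s$, while $t$, $Z$ and $\nu$ stay fixed. With $\Pp^*$ denoting probability over $\epsilon$, define
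\begin{gather*}
P_1=\Pp^*(\overline{LR}{}^*\ge\underline{LR}),\qquad P_2=\Pp^*(AR^*\ge AR-2\Delta),\\
P_3=\Pp^*(|CP^*|\ge|CP|-2\Delta_2).
\end{gather*}
Finally, let $\cC(\cD')$ be the set of all $\nu$ for which the sample $\cD'$ satisfies
\begin{equation}\label{eq-nuis}
\begin{gathered}
\big|\|\psi(s)\|^2-1\big|\le\frac{c^2m}n,\qquad\big|\|\psi(t)\|^2-1\big|\le\frac{c^2m}n,\\
|\ip{\psi(s)}{\psi(t)}|\le\frac{2c^2m}n+c\sqrt{\frac{2\log(2/\gamma)}n},\qquad\Big|\frac h\theta-h-V(t)\Big|\le\frac{2cm}n .
\end{gathered}
\end{equation}
The resistant CLR test, with everything computed from the observed sample $\cD'$, is
\[
\phi(\cD')=1\big\{\text{for every }\nu\in\cC(\cD'),\ P_1\le\alpha-3\gamma\ \text{ or }\ \min(P_2,P_3)\le\gamma\big\}.
\]
In particular, the test rejects when $\cC(\cD')$ is empty.

\medskip
{\it Remark}\ \ Several ingredients are borrowed. Inserting robust statistics into the formula of \citet{Mo03} follows \citet{KZb}. Obtaining a robust cross product by polarization is due to \citet{GK72}, and the scale equations are those of Proposal~2 in \citet{Hu64}. Maximizing a $p$-value over a confidence set follows \citet{BB94}, and the shift by $2\Delta$ follows \citet{SK25}. Spending a small part of the level on $P_2$ and $P_3$ is in the spirit of \citet{FLY15}.

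\subsection{Robustness Properties}
The first result bounds the size of the test in the contaminated sample itself.

\begin{proposition}\label{prop-level}
Under the null hypothesis $\beta=\beta_0$ and Assumption~\ref{as-sym}, for all $n$, $k$, $m$, $c>1$ and $\gamma\in(0,\alpha/3)$,
\[
\Pp\{\phi(\cD')=1\text{ for some }\cD'\in\cB_m(\cD)\}\le\alpha .
\]
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\noindent
Inverting $\phi$ therefore gives a confidence set that, with probability at least $1-\alpha$, covers $\beta$ no matter which $m$ rows are replaced. Neither $\varrho_0$ nor the error distribution needs to be known.

\subsection{Asymptotic Distributions}
We next show that this protection costs nothing to first order when $m=o(\sqrt n)$. Let $\phi_{CLR}$ be the classical level $\alpha$ CLR test, computed from least squares with the usual residual covariance matrix.

\begin{proposition}\label{prop-limit}
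Let $k$ and $M$ be fixed, let Assumption~\ref{as-reg} hold, and let $\|f\|_6\le M\|f\|$ for all $f\in\cZ$. The design, $\beta$, $\beta_0$, $\pi$ and the error distribution may depend on $n$, subject to $na^2=O(1)$.
\begin{enumerate}
\item[(i)] If $c\to\infty$, $\gamma\to0$, $c^2m/\sqrt n\to0$ and $c^2\log(1/\gamma)/n\to0$, then
\[
\Pp\{\phi(\cD')=\phi_{CLR}(\cD)\text{ for all }\cD'\in\cB_m(\cD)\}\to1 .
\]
Moreover, uniformly in $\cD'\in\cB_m(\cD)$ and $\nu\in\cC(\cD')$, the statistic $LR$ of $\cD'$ differs by $o_p(1)$ from the classical CLR statistic of $\cD$.
\item[(ii)] If $\limsup m/\sqrt n>0$, then there is such a sequence with Gaussian errors along which no test that is $m$-resistant at level $\alpha$ in the Gaussian model agrees with $\phi_{CLR}$ on $\cD$ with probability tending to one.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\noindent
Whenever $m=o(\sqrt n)$, the choice $c=\{\sqrt n/(m+1)\}^{1/3}$ and $\gamma=1/n$ meets the conditions of (i). The condition $na^2=O(1)$ covers the null hypothesis for every sequence of first stages. It also covers fixed alternatives with weak instruments and local alternatives with strong instruments. Under the null, (i) gives the limit in Proposition~4 of \citet{KZb}, now in the presence of $o(\sqrt n)$ arbitrary outliers. Under the alternatives, it gives the full power of the classical test.

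\subsection{Optimal Resistance}
We now allow many instruments and many outliers. The central quantity is
\begin{equation}\label{eq-mstar}
m^*=\frac{n\,a\,R}{R+\sqrt{k/n}} .
\end{equation}

\begin{proposition}\label{prop-power}
There is a constant $c_0=c_0(M)$ such that, for every $c\ge c_0$, $\gamma\in(0,\alpha/3)$ and $\alpha'>0$, the following holds with a constant $C_0=C_0(M,c,\gamma,\alpha')$. If Assumption~\ref{as-reg} holds with Gaussian errors, $k\le n/c^2$, and
\[
m^*\ge C_0(m+\sqrt n),
\]
then $\Pp\{\phi(\cD')=1\text{ for all }\cD'\in\cB_m(\cD)\}\ge1-\alpha'$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\noindent
The next result shows that no test can improve on this by more than a constant factor. It applies even to tests that are valid for Gaussian errors only, and even if the sample happens to be clean under the alternative.

\begin{proposition}\label{prop-lower}
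Let $Z$ be any nonrandom matrix of rank $k\le n$, and let the errors be i.i.d.\ Gaussian with nonsingular covariance $\Sigma$. Fix $\beta$, $\Sigma$ and $\|Z\pi\|$, which determine $m^*$, and draw the direction of $Z\pi$ uniformly in $\cZ$. Every test $\varphi$ that is $m$-resistant at level $\alpha$ in the Gaussian model has average power
\[
\E\varphi(\cD)\le\alpha+\frac{7m^*}{m+\sqrt n}.
\]
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\noindent
If the diagonal entries of $P_Z$ are at most $Lk/n$, then a uniform $p\in\cZ$ with $\|p\|=1$ satisfies $\E\|p\|_4^4=3n\sum_i(P_Z)_{ii}^2/\{k(k+2)\}\le3L$. All but a fraction $3L/M^4$ of the directions in Proposition~\ref{prop-lower} then satisfy Assumption~\ref{as-reg}. For such designs and large $M$, the two propositions identify $m^*\asymp m+\sqrt n$ as the minimax detection boundary. The test attains it without knowing $\pi$ or $\Sigma$.

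To express the boundary in terms of $\beta$, let $\sigma_u=\sigma_v=1$, let $|\sigma_{u,v}|$ be bounded away from one, and suppose that $|\beta-\beta_0|\le1$ and $\lambda=\pi^\top Z^\top Z\pi\le n$. Then \eqref{eq-aR} gives $R\asymp\sqrt{\lambda/n}$ and $a\asymp|\beta-\beta_0|R$, and the boundary becomes
\[
|\beta-\beta_0|\asymp\Big(1+\frac m{\sqrt n}\Big)\frac{\sqrt{\lambda+k}}{\lambda}.
\]
For $m=0$ this agrees with the condition $\lambda/\sqrt k\to\infty$ for consistent testing in \citet{MS22}. Outliers multiply the boundary by $1+m/\sqrt n$, a factor that does not depend on $k$. This is not visible from influence functions. The squared influence function of the root of the robust AR statistic in \citet[Proposition~2]{KZb} has mean $k$, so its gross-error sensitivity is at least $\sqrt k$ for every score function. In the special case $a=R$, our boundary is the regression counterpart of the mean testing rate of \citet{Na22} and \citet{Ca23}.

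\section{Conclusion}\label{sec-conclusion}
We constructed a CLR test that keeps its level in finite samples when $m$ observations are replaced. It loses no asymptotic power when $m=o(\sqrt n)$, and up to a constant it withstands as many outliers as any valid test can.

The results have limitations. Our assumptions are not nested with those of \citet{KZb}. Proposition~\ref{prop-level} needs no moments, no common distribution and no linear first stage, but it needs symmetry with a common $\varrho_0$, whereas their limit theorem allows general heteroskedasticity. We have not treated control variables, and $m$ must be specified. Exact asymptotic equivalence uses $c\to\infty$ and $\gamma\to0$, while rate optimality is proved for fixed $c$ and $\gamma$, with constants that we have not optimized. The lower bound concerns replacement contamination and need not hold in the smaller gross-error model. Finally, \eqref{eq-Q} is a nonconvex least squares problem. We make no claim about computing time, and we have not studied the test numerically.

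\section*{Appendix}
Throughout, $C$ is a constant that depends only on $M$, and in particular not on $c$, unless stated otherwise. We use $0<\psi'\le1$ and $|\psi''|\le1/c$. The function $\psi_0(x)=\psi(x)-x$ satisfies
\begin{equation}\label{eq-psi}
|\psi_0^{(j)}(x)|\le2|x|^{3-j}/c^2\quad(0\le j\le3),\qquad1-\psi'(x)\le x^2/c^2 .
\end{equation}
It is convenient to rescale $Q$ to
\[
N(r)=\frac{Q(r)}{2n\kappa}=\sup_{f\in\cZ}\Big\{\ip{\tanh f}{\psi(r)}-\frac\kappa2\|\tanh f\|^2\Big\}.
\]
This is an even function of $r$ and a convex function of the vector $\psi(r)$. It satisfies
\begin{equation}\label{eq-lip}
|N(r)-N(r')|\le\sup_{f\in\cZ}|\ip{\tanh f}{\psi(r)-\psi(r')}|\le\|\psi(r)-\psi(r')\|_1,
\end{equation}
and so does $V$. One entry of $r$ changes $N$ or $V$ by at most $2c/n$. By the Efron--Stein inequality, for fixed $Z$,
\begin{equation}\label{eq-var}
\var N(r)\le c^2/n\quad\text{and}\quad\var V(r)\le c^2/n\quad\text{if $r$ has independent entries.}
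\end{equation}

\subsection*{Proof of Proposition \ref{prop-level}}
\begin{proof}
Under the null, $U_i=u_i$. Let $\mathcal F$ be generated by $Z$ and all $\eta_i$ and $|u_i|$. Given $\mathcal F$, the signs of the $u_i$ are independent and uniform.

Define $\nu^\circ$ from the clean sample as follows. Take $\varrho=\varrho_0$, choose $\sigma$ and $\varsigma$ so that $\|\psi(s)\|=\|\psi(t)\|=1$, and put $\theta=h/\{h+V(t)\}$. The two scales exist and are unique, because each norm decreases strictly and continuously from $c>1$ to $0$ as its scale grows. Both $\nu^\circ$ and $t$ are $\mathcal F$-measurable.

Since $\sum_i\psi(s_i)^2\psi(t_i)^2\le c^2n$, Hoeffding's inequality given $\mathcal F$ shows that
\[
|\ip{\psi(s)}{\psi(t)}|\le c\sqrt{2\log(2/\gamma)/n}
\]
with probability at least $1-\gamma$. On this event $\nu^\circ\in\cC(\cD')$ for every $\cD'\in\cB_m(\cD)$, by $|\psi|\le c$ and \eqref{eq-sens}.

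On the clean sample at $\nu^\circ$, let
\[
P_1^\circ=\Pp^*(LR^*\ge LR),\quad P_2^\circ=\Pp^*(AR^*\ge AR),\quad P_3^\circ=\Pp^*(|CP^*|\ge|CP|).
\]
The $\Pp^*$-distribution of $s^*$ is the distribution of $s$ given $\mathcal F$. Hence $\Pp(P_j^\circ\le x)\le x$ for $x\in[0,1]$. For every $\epsilon$, the arrays $(\epsilon s,t,Z)$ formed at $\nu^\circ$ from $\cD$ and from $\cD'$ differ in at most $m$ rows. By \eqref{eq-sens} and the monotonicity of $\ell$, the $p$-values of $\cD'$ at $\nu^\circ$ therefore satisfy $P_j\ge P_j^\circ$.

Thus, outside an event of probability $\gamma$, rejection for any $\cD'$ requires $P_1^\circ\le\alpha-3\gamma$, $P_2^\circ\le\gamma$ or $P_3^\circ\le\gamma$. The total probability is at most $\alpha$.
\end{proof}

\subsection*{Auxiliary Lemmas}
From here on $Z$ is nonrandom.

\begin{lemma}\label{lem-vc}
Let $e\in\mathbb R^n$ have independent mean zero entries, and let $\chi$ be $\tanh$ or $\tanh''$. Then $\E\sup_{f\in\cZ}|\ip{\chi(f)}e|\le Ch(\E\|e\|^2)^{1/2}$ with an absolute constant $C$.
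\end{lemma}
\begin{proof}
We have $\chi(x)=\chi(-\infty)+\int\chi'(y)1\{x>y\}\,dy$ with $\int|\chi'|<\infty$. It therefore suffices to bound the supremum over indicators of the sets $\{i:f_i>y\}$, $f\in\cZ$, $y\in\mathbb R$. These sets have VC dimension at most $k+1$. For every probability measure on $\{1,\dots,n\}$, their $L^2$ covering number at radius $x\in(0,1)$ is at most $(C/x)^{Ck}$ \citep[Theorem~2.6.4]{VW96}. Symmetrize, condition on $e$, and apply Dudley's entropy bound \citep[Corollary~2.2.8]{VW96} with the measure proportional to $e_i^2$. This gives the conditional bound $Cn^{-1}(k\sum_ie_i^2)^{1/2}=Ch\|e\|$. Jensen's inequality finishes the proof.
\end{proof}

Under Assumption~\ref{as-reg}, apply Gram--Schmidt to $(U,X)$ with the inner product $\E\ip\cdot\cdot$, and call the result $(s^0,t^0)$. Then
\[
\zeta_i=(s_i^0,t_i^0)^\top=(a,b)^\top p_i+\xi_i,\qquad a^2+b^2=R^2,
\]
where $p=\pm Z\pi/\|Z\pi\|$; if $\pi=0$ we take $p=0$ and $a=b=0$. The $\xi_i$ are i.i.d.\ and symmetric, with covariance $I-(a,b)^\top(a,b)$ and $\E|\xi_i|^6\le M^6$. The values $(\sigma,\varsigma,\varrho)$ correspond one to one to the lower triangular matrices $B$ with positive diagonal, through $(s_i,t_i)^\top=B\zeta_i$.

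We call $\nu$, or $(B,\theta)$, \emph{admissible} if it lies in $\cC(\cD')$ for some $\cD'\in\cB_m(\cD)$. Below, $s$ and $t$ always denote vectors formed from the clean sample. All $O_p$ and $o_p$ terms are uniform over $\cD'$ and admissible $\nu$, and refer to the joint distribution of $\cD$ and $\epsilon$. Put
\[
\tau=c^2m/n+c\sqrt{\log(2/\gamma)/n}.
\]

\begin{lemma}\label{lem-nuis}
Let Assumption~\ref{as-reg} hold, let $c$ exceed a constant depending only on $M$, and let $\tau\to0$. There is a nonrandom $\bar B$ with $|\bar B-I|\le C/c^2$ and $n^{-1}\sum_i\E\psi(\bar B\zeta_i)\psi(\bar B\zeta_i)^\top=I$ such that all admissible $B$ satisfy $|B-\bar B|=O_p(\tau)$. With probability tending to one, all the sets $\cC(\cD')$ are nonempty.
\end{lemma}
\begin{proof}
Let $\hat H(B)=n^{-1}\sum_i\psi(B\zeta_i)\psi(B\zeta_i)^\top$ and $H=\E\hat H$. By the weak law of large numbers, $n^{-1}\sum_i\zeta_i\zeta_i^\top=I+o_p(1)$, and $n^{-1}\sum_i|\zeta_i|^4\le C$ with probability tending to one. By \eqref{eq-psi}, on $\{|B|\le3\}$ the $C^1$ distance to the map $B\mapsto BB^\top$ is then at most $C/c^2$ for $H$, and at most $C/c^2+o_p(1)$ for $\hat H$.

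The derivative of $BB^\top$ at $I$ is an isomorphism from lower triangular to symmetric matrices. By the contraction proof of the inverse function theorem, there is a fixed ball $\mathcal U$ around $I$ with the following property. Every map sufficiently $C^1$-close to $BB^\top$ takes the value $I$ in $\mathcal U$, and is injective on $\mathcal U$ with a $C$-Lipschitz inverse. Applied to $H$, this gives $\bar B$. Applied to $\hat H$, it gives, with probability tending to one, a solution of $\hat H(B)=I$. Together with $\theta=h/\{h+V(t)\}$, that solution belongs to every $\cC(\cD')$.

An admissible $B$ satisfies $|\hat H(B)-I|\le C\tau$ by \eqref{eq-nuis}. With probability tending to one its rows have norm at most $2$. Indeed, a diagonal entry of $\hat H$ increases when the corresponding row is scaled up, and it exceeds $3$ when that row has norm $2$. Thus $|BB^\top-I|\le C/c^2+o_p(1)$, and $B\in\mathcal U$ by continuity of the Cholesky factor. Hence
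\[
|B-\bar B|\le C|\hat H(B)-\hat H(\bar B)|\le C\tau+C|\hat H(\bar B)-I|.
\]
The last term is $O_p(n^{-1/2})$ by Chebyshev's inequality.
\end{proof}

We also need the size of $V$. For every $e\in\mathbb R^n$ and $|\rho|\le2$, if $\|p\|=1$ and $\|p\|_4\le M$, then
\begin{equation}\label{eq-V}
\frac{|\rho|}{M^2}\Big\{\frac23-\frac{\ip{p^2}{2e^2+8p^2}}{c^2}\Big\}-V(e)\le V(e+\rho p)\le|\rho|+V(e).
\end{equation}
To see this, write $\psi(e+\rho p)=\psi(e)+\rho pd$, where $0\le d_i\le1$ and $1-d_i\le(2e_i^2+8p_i^2)/c^2$. The upper bound is then immediate. For the lower bound, take $f=\operatorname{sign}(\rho)p/M^2$ and use $x^2-x^4/3\le x\tanh x\le x^2$.

The next lemma contains the main step of the power analysis. For $g\sim\mathcal N(0,I_n)$, let $\Phi(\omega,\rho)=\E N(\omega g+\rho p)$. This function is even in $\rho$.

\begin{lemma}\label{lem-gain}
Let $p\in\cZ$ with $\|p\|=1$ and $\|p\|_4\le M$. Let $h\le1/c$, and let $c$ exceed a constant depending only on $M$. For $\omega,\omega'\in[0,2]$ and $0\le\rho'\le\rho\le2$,
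\begin{align}
\Phi(\omega,\rho)-\Phi(\omega,\rho')&\ge\frac{(\rho-\rho')\rho}{32M^2(\kappa+\rho)},\label{eq-gain}\\
|\Phi(\omega,\rho)-\Phi(\omega',\rho)|&\le C|\omega-\omega'|/c.\label{eq-scale}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq-gain} we may take $\rho>0$. We first compare $\rho$ with $0$. Write $\psi(\omega g\pm\rho p)=A\pm\rho pd$. Here $A_i$ is an odd function of $g_i$ with $|A_i|\le2|g_i|$, and $0\le d_i\le1$ with $1-d_i\le8(g_i^2+p_i^2)/c^2$. Define
\begin{gather*}
J(f)=\ip{\tanh f}A-\frac\kappa2\|\tanh f\|^2,\\
G_0=\sup_{f\in\cZ}|\ip{\tanh f}A|,\qquad G_2=\sup_{f\in\cZ}|\ip{\tanh''f}{p^2A}|.
\end{gather*}
By Lemma~\ref{lem-vc}, $\E G_0+\E G_2\le Ch=C\kappa/c$. For $f\in\cZ$ and $\delta>0$, use $f\pm\delta p$ in the supremum that defines $N(\omega g\pm\rho p)$. This gives
\begin{align*}
\tfrac12\{N(\omega g+\rho p)+N(\omega g-\rho p)\}\ge{}&\tfrac12\{J(f+\delta p)+J(f-\delta p)\}\\
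&+\frac\rho2\int_{-\delta}^\delta\ip{1-\tanh^2(f+xp)}{p^2d}\,dx .
\end{align*}
Since $(\tanh^2)''\le2$, the second derivative of $x\mapsto J(f+xp)$ is at least $-G_2-\kappa$. So the first term on the right is at least $J(f)-\delta^2(G_2+\kappa)/2$. By the Cauchy--Schwarz inequality and $|\tanh|\le1$, the integrand is at least $\ip{p^2}d-M^2(\|\tanh f\|+\delta)$.

Because $J(0)=0$, only vectors $f$ with $J(f)\ge0$ matter for $\sup J$, and these satisfy $\|\tanh f\|^2\le2G_0/\kappa$. Taking the supremum over them and then expectations, we obtain for large $c$
\[
\Phi(\omega,\rho)\ge\E\sup J-\kappa\delta^2+\rho\delta\big(1-Cc^{-2}-Cc^{-1/2}-M^2\delta\big).
\]
Choose $\delta=\rho/\{4M^2(\kappa+\rho)\}$. The bracket is then at least $1/2$ for large $c$, and $\kappa\delta\le\rho/4$. Moreover, $\|A-\psi(\omega g)\|_1\le\rho^2/(2c)$, so that $\E\sup J\ge\Phi(\omega,0)-\rho^2/(2c)$. Hence
\begin{equation}\label{eq-gain0}
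\Phi(\omega,\rho)-\Phi(\omega,0)\ge\frac{\rho^2}{16M^2(\kappa+\rho)}-\frac{\rho^2}{2c}.
\end{equation}

Next let $l=\rho'/\rho$. The error bound for linear interpolation gives
\[
\|\psi(\omega g+\rho'p)-l\psi(\omega g+\rho p)-(1-l)\psi(\omega g)\|_1\le\rho(\rho-\rho')/(2c).
\]
As $N$ is convex and $\|\cdot\|_1$-Lipschitz in $\psi(r)$, it follows that
\[
\Phi(\omega,\rho')\le l\Phi(\omega,\rho)+(1-l)\Phi(\omega,0)+\rho(\rho-\rho')/(2c).
\]
Combining this with \eqref{eq-gain0} yields
\[
\Phi(\omega,\rho)-\Phi(\omega,\rho')\ge(\rho-\rho')\rho\Big\{\frac1{16M^2(\kappa+\rho)}-\frac1c\Big\}.
\]
Since $\kappa+\rho\le3$, \eqref{eq-gain} follows for $c\ge96M^2$.

For \eqref{eq-scale}, let $e_i=\psi(\omega g_i+\rho p_i)-\psi(\omega'g_i+\rho p_i)$. Then $\E e_i^2\le(\omega-\omega')^2$. Gaussian integration by parts gives $\partial_\omega\E\psi(\omega g_i+\rho p_i)=\omega\E\psi''(\omega g_i+\rho p_i)$, so $|\E e_i|\le2|\omega-\omega'|/c$. Now apply \eqref{eq-lip}, apply Lemma~\ref{lem-vc} to $e-\E e$, and use $h\le1/c$.
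\end{proof}

The last lemma shows that $Q$ is asymptotically quadratic when $k$ is fixed. Let $\bar Z=Z(Z^\top Z)^{-1/2}$ have rows $\bar z_i^\top$, and let $F_i=\sqrt n|\bar z_i|$. Then $|f_i|\le F_i\|f\|$ for $f\in\cZ$. Under the design condition of Proposition~\ref{prop-limit}, $\|F\|_6\le\sqrt kM$. Put $\tilde\xi_i=(\xi_{i1},\xi_{i2},\epsilon_i\xi_{i1})^\top$, which is a symmetric random vector.

\begin{lemma}\label{lem-quad}
Under the conditions of Proposition~\ref{prop-limit}(i), fix $L<\infty$. Uniformly over all $r$ of the form $r_i=w^\top\tilde\xi_i+q_i$ with $w\in[-L,L]^3$ and $|q_i|\le L|p_i|/\sqrt n$,
\[
V(r)=O_p(n^{-1/2}),\qquad Q(r)=|\bar Z^\top r|^2+o_p(1).
\]
\end{lemma}
\begin{proof}
In this proof constants may also depend on $k$ and $L$. We first show that
\begin{equation}\label{eq-lin}
\sup_{f\in\cZ}|\ip{\tanh f}{\psi_0(r)}|=O_p(c^{-2}n^{-1/2}).
\end{equation}
By \eqref{eq-psi}, deleting $q$ changes $\psi_0(r)$ by $O_p(c^{-2}n^{-1/2})$ in $\|\cdot\|_1$. So let $q=0$. A smooth function $\Psi$ on $[-L,L]^3$ satisfies $\sup|\Psi|\le C\sum_{I\subset\{1,2,3\}}\int|\partial_I\Psi|$, by the fundamental theorem of calculus in each coordinate. Apply this to $\ip{\tanh f}{\psi_0(r)}$ as a function of $w$, and move the supremum over $f$ inside the integrals. Each $\partial_I\psi_0(w^\top\tilde\xi_i)$ is odd in $\tilde\xi_i$, hence has mean zero, and is bounded by $C|\tilde\xi_i|^3/c^2$. Lemma~\ref{lem-vc} now gives \eqref{eq-lin}.

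Lemma~\ref{lem-vc} and $\|q\|\le L/\sqrt n$ also give $\sup_f|\ip{\tanh f}r|=O_p(n^{-1/2})$. This proves the claim about $V$. Since $n\kappa=c\sqrt{kn}$, \eqref{eq-lin} shows that
\[
Q(r)=\sup_{f\in\cZ}\big\{2n\kappa\ip{\tanh f}r-n\kappa^2\|\tanh f\|^2\big\}+O_p(1/c).
\]
The expression in braces is nonnegative only if $\|\tanh f\|^2=O_p(1/c)$. We have $\|\tanh f-f\|\le M^3\|f\|^3/3$, and $\|\tanh f\|$ increases along rays. So, with probability tending to one, the supremum may be restricted to $\|f\|\le x$, where $x=c^{-2/5}$. On this ball $\|\tanh f\|^2=\{1+O(x^2)\}\|f\|^2$.

On $[-xF_i,xF_i]$ the function $\tanh y-y$ vanishes at zero and is $x^2F_i^2$-Lipschitz. Let $e$ be the vector formed by one coordinate of the $\tilde\xi_i$. Its entries are independent and symmetric. The contraction principle \citep[Theorem~4.12]{LT91}, applied conditionally on their absolute values, gives
\[
\E\sup_{\|f\|\le x}|\ip{\tanh f-f}e|\le2x^2\,\E\sup_{\|f\|\le x}|\ip f{F^2e}|\le2x^3n^{-1/2}\|F\|_6^3 .
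\]
By the Cauchy--Schwarz inequality, the contribution of $q$ has the same order. As $n\kappa x^3n^{-1/2}=\sqrt k\,c^{-1/5}\to0$,
\[
Q(r)=\sup_{\|f\|\le x}\big[2n\kappa\ip fr-\{1+O(x^2)\}n\kappa^2\|f\|^2\big]+o_p(1).
\]
Finally, $|\bar Z^\top r|=O_p(1)$. The unconstrained maximizers of the quadratics that bound the bracket from above and below thus have norm $O_p(1/c)=o_p(x)$, and their maxima are $|\bar Z^\top r|^2+o_p(1)$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop-limit}}
\begin{proof}
(i) The conditions give $\tau\to0$, $\Delta\to0$ and $cm/n=o(h)$. By Lemma~\ref{lem-nuis}, all admissible $B$ equal $I+o_p(1)$, and with probability tending to one no $\cC(\cD')$ is empty.

Let $S=\bar Z^\top s^0$, $T=\bar Z^\top t^0$ and $S^*=\bar Z^\top(\epsilon s^0)$. It suffices to argue along subsequences on which $\sqrt na$ and $\bar Z^\top p/\sqrt n$ converge, and $\sqrt nb$ converges in $[-\infty,\infty]$. Since $\sum_i|\bar z_i|^4=O(1/n)$, Lyapunov's theorem applies to $(S-\E S,T-\E T)$. If $\sqrt nb$ stays bounded, the limit covariance is $I_{2k}$. Otherwise $|T|/(\sqrt n|b|)\to1$ and $T/|T|$ tends to a constant, in probability. In both cases $(S,T/|T|,|T|^2)$ converges in distribution, with the last coordinate in $(0,\infty]$. The limit of $S$ is normal with covariance $I_k$ and independent of the other two limits. Also, $|T|/(1+\sqrt n|b|)$ and its reciprocal are $O_p(1)$.

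The $s_i^0$ have uniformly bounded sixth moments, since $|ap_i|\le\sqrt na$. A mean and variance computation gives $\sum_i\bar z_i\bar z_i^\top(s_i^0)^2=I_k+o_p(1)$, and $\sum_i|\bar z_is_i^0|^4=o_p(1)$. So the $\Pp^*$-distribution of $S^*$ converges weakly to $\mathcal N(0,I_k)$, in probability.

An admissible $\theta$ satisfies $h/\theta=h+V(t)+o(h)$. Apply \eqref{eq-V} with $e$ the noise part of $t$, for which $V(e)=O_p(h)$ by Lemma~\ref{lem-quad}. This shows that $\theta(1+\sqrt n|b|)$ and its reciprocal are $O_p(1)$, and hence so are $\theta|T|$ and its reciprocal. Lemma~\ref{lem-quad} therefore applies to $s$, $s^*$, $\theta t$, $\theta t\pm s$ and $\theta t\pm s^*$. With \eqref{eq-sens}, the statistics of every $\cD'$ satisfy
\begin{equation}\label{eq-expand}
AR=|S|^2+o_p(1),\quad W=|T|^2\{1+o_p(1)\},\quad CP=S^\top T+o_p(|T|).
\end{equation}
The same holds for the starred statistics with $S^*$ in place of $S$. The corrections $\Delta$, $\Delta/\theta^2$ and $\Delta_2$ are absorbed in the three remainders, respectively.

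The map $(x,y,w)\mapsto\ell(x-w,y\sqrt w)$ extends continuously to $w=\infty$, with value $y^2$. It is thus uniformly continuous for bounded $(x,y)$ and $w\in[0,\infty]$. Define
\[
\Lambda(S,T)=\ell(|S|^2-|T|^2,|S^\top T|)=\lambda_{\max}(SS^\top+TT^\top)-|T|^2 .
\]
Then \eqref{eq-expand} shows that $LR$ and $\underline{LR}$ equal $\Lambda(S,T)+o_p(1)$, and that $\overline{LR}{}^*=\Lambda(S^*,T)+o_p(1)$.

For independent chi-squared variables, let
\[
\bar F(x,w)=\Pp\Big\{\ell\Big(\chi^2_{k-1}+\chi_1^2-w,\sqrt{w\chi_1^2}\Big)\ge x\Big\}.
\]
This is the classical conditional tail probability. The random variable inside is strictly increasing in $\chi_1^2$ and so has no atoms. Hence $\bar F$ is continuous on $\mathbb R\times[0,\infty]$. The function $\Lambda(\cdot,T)$ is convex, and weak convergence to $\mathcal N(0,I_k)$ is uniform over convex sets \citep{RR62}. By Markov's inequality, the uniform $o_p(1)$ remainders are also negligible under $\Pp^*$, in probability. It follows that
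\[
P_1=\hat P+o_p(1),\qquad\text{where }\hat P=\bar F\{\Lambda(S,T),|T|^2\}.
\]
In the same way, $P_2$ and $P_3$ equal, up to $o_p(1)$, the $\chi_k^2$ tail at $|S|^2$ and the $\chi_1^2$ tail at $(S^\top T)^2/|T|^2$. Since $S=O_p(1)$ and $\gamma\to0$, both exceed $\gamma$ for all $\cD'$ and admissible $\nu$, with probability tending to one.

Let $\hat\Gamma=I-(a,b)^\top(a,b)+o_p(1)$ be the residual covariance matrix of $(s^0,t^0)$. The classical statistic is $\Lambda(\hat S,\hat T)$, where
\[
\hat S=\frac S{\hat\Gamma_{11}^{1/2}}=S+o_p(1),\qquad
\hat T=\frac{T-S\hat\Gamma_{12}/\hat\Gamma_{11}}{(\hat\Gamma_{22}-\hat\Gamma_{12}^2/\hat\Gamma_{11})^{1/2}}=\frac{T+o_p(1)}{\{1-b^2+o_p(1)\}^{1/2}} .
\]
Either $b\to0$, or both $|T|$ and $|\hat T|$ diverge. So the classical statistic is $\Lambda(S,T)+o_p(1)$, and the classical $p$-value is $\hat P+o_p(1)$.

The limit of $\hat P$ is uniform when the limit of $S$ has mean zero. For any other mean it is absolutely continuous with respect to the uniform distribution. It therefore has no atom at $\alpha$, and the two decisions agree with probability tending to one.

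(ii) Pass to a subsequence on which $m\ge x\sqrt n$ for some $x>0$. Take $\Sigma=I$, $\|Z\pi\|=1$ and $\beta-\beta_0=x/\sqrt n$. Then $\sqrt na\to x$ and $|T|\to\infty$. By the above, the power of $\phi_{CLR}$ tends to $\Pp\{\chi_1^2(x^2)>\chi^2_{1,1-\alpha}\}>\alpha$.

Transform $(U,X)$ by a lower triangular matrix to $(\tilde s,\tilde t)$ with independent standard normal noise. Then $\E\tilde s=a(1-a^2)^{-1/2}p$. Replacing $\tilde s$ by a standard normal vector independent of $\tilde t$ produces a sample from a Gaussian null model. Couple each $\tilde s_i$ maximally with a standard normal variable, independently over $i$. The number of rows that differ has mean and variance at most $n\|\E\tilde s\|_1/\sqrt{2\pi}$, which is below $x\sqrt n/2$ for large $n$. This number is thus at most $m$ with probability tending to one. By \eqref{eq-resistant}, every $m$-resistant test has power at most $\alpha+o(1)$.
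\end{proof}

\subsection*{Proof of Proposition \ref{prop-power}}
\begin{proof}
Fix $c\ge c_0$ and $\gamma$, so that $\tau\asymp(m+\sqrt n)/n$. If no $C_0$ existed, there would be a sequence of models with $\tau=o(m^*/n)$ along which the conclusion fails. We show that along any such sequence the probability in question tends to one. Note that $m^*/n\le R$, so $\tau=o(R)$ and $\tau\to0$.

Let $(\bar s,\bar t)$ correspond to the matrix $\bar B$ of Lemma~\ref{lem-nuis}, and take $c_0$ so large that $|\bar B-I|\le1/10$. Write $\bar ap$ and $\bar bp$ for their means and $\Gamma$ for their noise covariance matrix. Then $\bar a/a$ and $(\bar a^2+\bar b^2)^{1/2}/R$ lie in $[0.9,1.1]$, and $\Gamma_{11}+\bar a^2\ge0.81$.

By Lemma~\ref{lem-nuis} and \eqref{eq-lip}, replacing an admissible $(s,t)$ by $(\bar s,\bar t)$ changes each of $N(s)$, $N(s^*)$, $N(\theta t\pm s)$ and $V(t)$ by $O_p(\tau)$. By \eqref{eq-sens}, passing from $\cD'$ to $\cD$ changes them by $O(\tau)$. Passing to subsequences, we consider two cases.

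\emph{Case 1: $\bar a\ge\min(|\bar b|,h)$.} Let $\omega^2=\Gamma_{11}$. We first show that
\begin{equation}\label{eq-flip}
\E N(\epsilon\bar s)\le\Phi(\omega,0)+Ch\bar a^2 .
\end{equation}
The variable $\epsilon_i\bar s_i$ has the distribution of $\omega g_i+\epsilon_i\bar ap_i$. The equal mixture of $\mathcal N(\pm x,1)$ has $\chi^2$-divergence $\cosh(x^2)-1$ from $\mathcal N(0,1)$. Its Kullback--Leibler divergence is thus at most $\log\cosh(x^2)\le x^4/2$. By the inequality of \citet{Ta96}, the squared $L^2$ Wasserstein distance of a distribution to $\mathcal N(0,1)$ is at most twice this divergence.

Hence, if $\omega\ge1/2$, we can couple $\epsilon_i\bar s_i$ with $\omega g_i$ at $L^2$ distance at most $2\bar a^2p_i^2$. If $\omega<1/2$, then $\bar a\ge1/2$, and the obvious coupling has distance $\bar a|p_i|\le2\bar a^2|p_i|$. Couple independently over $i$. The differences $\psi(\epsilon_i\bar s_i)-\psi(\omega g_i)$ have mean zero, because both marginals are symmetric. Now \eqref{eq-lip} and Lemma~\ref{lem-vc} give \eqref{eq-flip}.

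By \eqref{eq-var}, \eqref{eq-gain} and \eqref{eq-flip},
\[
\frac{AR-2\Delta-AR^*}{2n\kappa}\ge\frac{\bar a^2}{32M^2(\kappa+\bar a)}-\frac{C\bar a^2}c-O_p(\tau)\ge\frac{\bar a^2}{64M^2(\kappa+\bar a)}-O_p(\tau),
\]
where the last step holds for large $c_0$ because $\kappa+\bar a\le3$. In the present case $\bar a\ge R/2$ or $\bar a\ge h$, and either inequality implies $\bar a^2/(\kappa+\bar a)\ge m^*/(3cn)$. So the right side is positive with probability tending to one. By Markov's inequality, $P_2=o_p(1)$ uniformly.

\emph{Case 2: $\bar a<\min(|\bar b|,h)$.} Now $|\bar b|\asymp R$. By \eqref{eq-V} and Lemma~\ref{lem-vc}, $h+\E V(\bar t)\asymp h+R$ for large $c_0$. Put
\[
\bar\theta=\frac h{h+\E V(\bar t)}\asymp\frac h{h+R}.
\]
By \eqref{eq-nuis} and \eqref{eq-var}, every admissible $\theta$ satisfies $h/\theta=h/\bar\theta+O_p(\tau)$. Since $\tau=o(R)$, this gives $\theta-\bar\theta=O_p\{\tau/(h+R)\}$.

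By \eqref{eq-lip}, $|N(\theta\bar t\pm\bar s)-N(\bar\theta\bar t\pm\bar s)|$ is at most the integral, over $x$ between $\theta$ and $\bar\theta$, of
\[
D_\pm(x)=\sup_{f\in\cZ}|\ip{\tanh f}{\psi'(x\bar t\pm\bar s)\bar t}|.
\]
The mean of $\psi'(x\bar t_i\pm\bar s_i)\bar t_i$ would vanish by symmetry if $\bar a=\bar b=0$. As $\psi'$ is bounded and Lipschitz, this mean is at most $CR|p_i|$ in absolute value. Lemma~\ref{lem-vc} for the centered part gives $\E D_\pm(x)\le C(h+R)$ for $x\in[0,1]$. Integrating over nonrandom intervals around $\bar\theta$ of length $O\{\tau/(h+R)\}$, we conclude that replacing $\theta$ by $\bar\theta$ costs $O_p(\tau)$. With \eqref{eq-var},
\begin{equation}\label{eq-cp}
\frac{2\theta\,CP}{n\kappa}=\Phi(\omega_+,\bar\theta\bar b+\bar a)-\Phi(\omega_-,\bar\theta\bar b-\bar a)+O_p(\tau),
\end{equation}
where $\omega_\pm^2=\Gamma_{11}+\bar\theta^2\Gamma_{22}\pm2\bar\theta\Gamma_{12}$. All arguments of $\Phi$ are at most $2$ in absolute value.

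We next bound $\Gamma_{12}$. Let $(s^l_i,t_i^l)$ be Gaussian with the marginals of $(\bar s_i,\bar t_i)$ and covariance $l\Gamma_{12}$. The equation defining $\bar B$ and Gaussian interpolation give
\[
0=\E\ip{\psi(\bar s)}{\psi(\bar t)}=\ip{\E\psi(\bar s)}{\E\psi(\bar t)}+\Gamma_{12}\int_0^1\E\ip{\psi'(s^l)}{\psi'(t^l)}\,dl .
\]
The first term is at most $\bar a|\bar b|$ in absolute value. By \eqref{eq-psi} the integrand is at least $1-3/c^2\ge1/2$. So $|\Gamma_{12}|\le2\bar a|\bar b|$. Also $(\omega_++\omega_-)^2\ge2\Gamma_{11}\ge2(0.81-h^2)\ge1$. Hence $|\omega_+-\omega_-|\le8\bar a\bar\theta|\bar b|$.

Apply Lemma~\ref{lem-gain} with $\rho=\bar\theta|\bar b|+\bar a$ and $\rho'=|\bar\theta|\bar b|-\bar a|$, for which $(\rho-\rho')\rho\ge2\bar a\bar\theta|\bar b|$. The nonrandom difference in \eqref{eq-cp} has absolute value at least
\[
\bar a\bar\theta|\bar b|\Big\{\frac1{16M^2(\kappa+\rho)}-\frac Cc\Big\}\ge\frac{\bar a\bar\theta|\bar b|}{32M^2(\kappa+\rho)}\ge\frac{m^*}{Ccn}.
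\]
The first inequality holds for large $c_0$. The second uses $\bar\theta|\bar b|\asymp hR/(h+R)$ and $\kappa+\rho\le Cch$.

For every sample and every $\nu$, the variable $2\theta\,CP^*/(n\kappa)$ is odd in $\epsilon$, and one sign changes it by at most $4c/n$. It thus has $\Pp^*$-mean zero and $\Pp^*$-variance at most $4c^2/n$. On the same scale the correction $2\Delta_2$ is $O(\tau)$. Since $\tau=o(m^*/n)$, Chebyshev's inequality gives $P_3=o_p(1)$ uniformly.

In both cases, with probability tending to one, $\min(P_2,P_3)\le\gamma$ for all $\cD'\in\cB_m(\cD)$ and all $\nu\in\cC(\cD')$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop-lower}}
\begin{proof}
If $a^2>1/2$, then $R\ge a$ and $h\le1$ give $7m^*\ge2n\ge m+\sqrt n$, and there is nothing to prove. Let $a^2\le1/2$.

Form $(\tilde s,\tilde t)$ with standard normal noise as in the proof of Proposition~\ref{prop-limit}(ii). Given the direction of $Z\pi$, their means are $\mu_1\bar Z\vartheta$ and $\mu_2\bar Z\vartheta$, where $\vartheta$ is uniform on the unit sphere of $\mathbb R^k$ and
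\[
\mu_1^2=\frac{na^2}{1-a^2},\qquad\mu_1^2+\mu_2^2=\frac{nR^2}{1-R^2}.
\]
Let $\Pp_1$ be the resulting mixture. Let $\Pp_0$ give $\tilde t$ the same marginal distribution and make $\tilde s$ an independent standard normal vector. Then $\Pp_0$ is a mixture of Gaussian null models, so \eqref{eq-resistant} holds under $\Pp_0$.

Let $K(x)$ be the Kullback--Leibler divergence of the distribution of $O_x=\sqrt x\,\vartheta+g$ from that of $g\sim\mathcal N(0,I_k)$. A rotation of the pair $(\tilde s,\tilde t)$ and the chain rule give
\[
\KL(\Pp_1\|\Pp_0)=K(\mu_1^2+\mu_2^2)-K(\mu_2^2).
\]
We have $K(x)=x/2-I(x)$, where $I(x)$ is the mutual information of $\vartheta$ and $O_x$. The identity $I'(x)=\frac12\E|\vartheta-\E(\vartheta\mid O_x)|^2$ of \citet{GSV05} gives $K'(x)=\frac12\E|\E(\vartheta\mid O_x)|^2$.

The posterior of $\vartheta$ is von Mises--Fisher with concentration $y=\sqrt x|O_x|$. The length of its mean is the Bessel ratio $I_{k/2}(y)/I_{k/2-1}(y)$. This is at most $1$, and a termwise comparison of the power series shows that it is at most $y/k$. Since $\E|O_x|^2=x+k$,
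\[
K'(x)\le\tfrac12\min\{1,x(x+k)/k^2\}\le\min(1/2,x/k).
\]
Treating $R^2\le1/2$ and $R^2>1/2$ separately, and using $h\le1$, we obtain
\[
\KL(\Pp_1\|\Pp_0)\le2\mu_1^2\min\Big(\frac14,\frac{R^2}{h^2}\Big)\le\frac{9\mu_1^2R^2}{2(R+h)^2}\le\frac{9m^{*2}}n .
\]
By Pinsker's inequality, the average power is at most $\alpha+3m^*/\sqrt{2n}$.

The inequality of \citet{Ma86}, see also \citet[Chapter~8]{BLM13}, states that any distribution $\mu$ on $\mathbb R^n$ can be coupled with a product distribution $\mu_0$ so that the expected number of unequal coordinates is at most $\{n\KL(\mu\|\mu_0)/2\}^{1/2}$. Apply it to the two conditional distributions of $\tilde s$ given $\tilde t$, and average over $\tilde t$ with Jensen's inequality. This couples $\cD_1\sim\Pp_1$ with $\cD_0\sim\Pp_0$ so that on average at most $3m^*/\sqrt2$ rows differ. By \eqref{eq-resistant} and Markov's inequality,
\[
\E\varphi(\cD_1)\le\alpha+\Pp\{\cD_1\notin\cB_m(\cD_0)\}\le\alpha+\frac{3m^*}{\sqrt2\,(m+1)} .
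\]
The smaller of the two bounds is at most $\alpha+3\sqrt2\,m^*/(m+\sqrt n)$.
\end{proof}

\end{document}
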